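\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eop}{\hspace*{\fill}\ensuremath{\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large\bf Sharp variance bounds and limit laws for kernel estimators\\[3pt]
of the error density based on leave-one-out residuals}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
Consider $n$ observations from the model
$$
Y_i=m(X_i)+\eps_i,
$$
where $X_i\in\R^d$ and the errors are i.i.d.\ with density $f$, independently of the covariates. Samb (2012) studies a kernel estimator of $f(e)$, with bandwidth $b_1$, computed from leave-one-out Nadaraya--Watson residuals with bandwidth $b_0$. The four propositions of that paper bound the terms of a Taylor expansion around the oracle estimator, which uses the true errors. They lead to the rate $n^{-2/5}$ for $d\le2$, and to asymptotic normality under conditions that include $nb_0^db_1^3\to\infty$ (Samb, 2011). This note determines how far such bounds can be improved.

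We allow an arbitrary leave-one-out fit of $m$. Its \emph{sensitivity} $s_n$ is the mean squared gradient of a fitted value with respect to the responses. Under the conditions on $f$ of Section 2, and for locally Lipschitz fits that are consistent in the sense of Section 1, the stochastic term of the estimator behaves as follows.
\begin{itemize}
\item Its variance is asymptotically at most $1+s_n$ times that of the oracle, and we construct fits that attain this factor. If $s_n\to0$, it has the normal limit of the oracle whenever $b_1\to0$ and $nb_1\to\infty$.
\item For fits with error $o(b_1)$ and $\limsup s_n\le s$, its possible standardized limit laws are exactly those that dominate $N(0,1)$ in the convex order and have variance at most $1+s$.
\item For monotone, translation equivariant fits the worst factor is $2$. It is attained by a local median.
\end{itemize}
For the Nadaraya--Watson fit with $b_0\to0$ and $nb_0^d/\ln n\to\infty$, we deduce the best rate that can be guaranteed. It is $n^{-2/5}$ for $d\le3$ and $n^{-2/(d+2)}$ for $d\ge4$.

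\section{Construction of the estimators}

Let $\X_0$ be a trimming set, $\I=\{i:X_i\in\X_0\}$ and $N=|\I|$. Sums over $i$ run over $\I$. A \emph{fit} is a family $(\widehat m_{in})_{i\in\I}$ in which $\widehat m_{in}$ is a measurable function of all the covariates and of the responses $Y_j$, $j\neq i$. Set
$$
\Delta_i=\widehat m_{in}-m(X_i),\qquad \widehat\eps_i=Y_i-\widehat m_{in}=\eps_i-\Delta_i .
$$
The residual-based estimator and the oracle are
$$
\widehat f_n(e)=\frac1{Nb_1}\sum_iK_1\Big(\frac{\widehat\eps_i-e}{b_1}\Big),\qquad
\widetilde f_n(e)=\frac1{Nb_1}\sum_iK_1\Big(\frac{\eps_i-e}{b_1}\Big).
$$
The estimator of Samb corresponds to
\begin{equation}\label{NW}
\widehat m_{in}=\frac{\sum_{j\ne i}Y_jK_0((X_j-X_i)/b_0)}{\sum_{j\ne i}K_0((X_j-X_i)/b_0)},
\end{equation}
taken to be $0$ if the denominator vanishes.

Let $p(a)=\int K_1(v)f(e+a+b_1v)\,dv$. Replacing each summand of $\widehat f_n(e)$ by its mean given the covariates and the other errors gives the bias term
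$$
B_n=\frac1N\sum_ip(\Delta_i).
$$
This term is easy to expand, because $p'$ and $p''$ are bounded uniformly in $b_1$. All the negative powers of $b_1$ are in the stochastic term $\widehat f_n(e)-B_n$, which is centered. With $V=f(e)\int K_1^2$, we standardize it and its oracle counterpart as
$$
T_n=\Big(\frac{Nb_1}V\Big)^{1/2}\big(\widehat f_n(e)-B_n\big),\qquad
Z_n=\Big(\frac{Nb_1}V\Big)^{1/2}\big(\widetilde f_n(e)-p(0)\big).
$$

Write $\E_n$ and $\Var_n$ for the mean and variance given the covariates, and let $\delta_n^2=N^{-1}\sum_i\E_n\Delta_i^2$. If the fit is locally Lipschitz in the responses, then $W_{ij}=\partial\widehat m_{in}/\partial Y_j$ exists almost everywhere, and we put
$$
S_i=\sum_{j=1}^nW_{ij}^2,\qquad s_n=\frac1N\sum_i\E_nS_i,\qquad
\tau_n=\frac1N\sum_i\E_n\big[(1+S_i)\min(1,|\Delta_i|)\big].
$$
A fit is \emph{regular} if it is locally Lipschitz and $s_n<\infty$. It is \emph{consistent} if $\tau_n\to0$. This follows from $\delta_n\to0$ when $s_n\to0$, and also when the $S_i$ are uniformly bounded.

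\section{Assumptions}

\noindent{$\bf(A_1)$} {\it The errors are i.i.d.\ and independent of the covariates, with distribution function $F$ and density $f$. The functions $f,f',f''$ are bounded and continuous, and $f(e)>0$.}

\medskip\noindent{$\bf(A_2)$} {\it The kernel $K_1$ is symmetric, twice continuously differentiable, supported in $[-1,1]$, and has integral one.}

\medskip\noindent{$\bf(A_3)$} {\it $b_1\to0$, $nb_1\to\infty$, and $N/n$ stays bounded away from $0$.}

\medskip\noindent{$\bf(A_4)$} {\it The set $\{f>0\}$ is an interval, and}
$$
\sup_{t\in\R}\,f'(t)^2\int_{\{f>0\}}\frac{(\ind(t\le y)-F(y))^2}{f(y)}\,dy<\infty .
$$

\noindent{$\bf(A_4')$} {\it $\E|\eps_1|<\infty$ and $\sup_tt^2|f'(t)|<\infty$.}

\medskip\noindent{$\bf(A_5)$} {\it The covariates are i.i.d., and $\X_0$ is compact with nonempty interior. On a neighborhood of $\X_0$, they have a positive $C^1$ density $g$, and $m$ is $C^2$. The errors have mean zero, variance $\sigma^2$ and a finite fourth moment. The kernel $K_0$ is symmetric, continuous, supported in $[-1/2,1/2]^d$, and has integral one. Finally, $b_0\to0$ and $nb_0^d/\ln n\to\infty$.}

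\medskip
For symmetric unimodal $f$, the integral in $(A_4)$ is at most $|t|/f(t)+2\int_0^\infty(1-F)^2/f$. So $(A_4)$ holds for the normal and logistic laws, and for Student laws with finite variance. For fits that are linear in the responses we can use $(A_4')$ instead, which follows from the assumptions of Samb (2012).

Assumption $(A_5)$ is used only for the fit (\ref{NW}). Elsewhere we condition on the covariates and treat them as an arbitrary deterministic array.

\section{Main results}

The first two propositions are upper bounds. Neither links $b_1$ to the accuracy of the fit.

\begin{prop}\label{Pvar}
Under $(A_1)$, $(A_2)$ and $(A_4)$, every regular fit satisfies, for $b_1\le1$,
$$
|\Var_n(T_n)-1|\le s_n+C\big(\tau_n+b_1^{1/2}(1+s_n)\big),
$$
where $C$ depends only on $f$, $e$ and $K_1$.
\end{prop}

\begin{prop}\label{Pclt}
Assume $(A_1)$--$(A_3)$, and let the fit be regular and consistent with $s_n\to0$. Assume either $(A_4)$, or that the fit is linear and $(A_4')$ holds. Then $T_n\xrightarrow{d}N(0,1)$.
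\end{prop}

Earlier work on the error density treats particular fits or splits the sample; see Cheng (2005), Efromovich (2005) and Plancade (2009). Central limit theorems for leave-one-out and cross-fitted averages with general algorithms are given by Bayle et al.\ (2020), Austern and Zhou (2020), Lei (2025) and Fava (2026). Their conditions bear on the summands, which here depend on $b_1$. The condition $s_n\to0$ bears on the fit alone, and allows the fitted values to fluctuate on a scale much larger than $b_1$.

The next two propositions form the main result. The first gives a lower bound and restricts the limit laws. The second shows that every law so allowed does occur.

\begin{prop}\label{Plow}
Assume $(A_1)$--$(A_3)$, and consider any fit with $\delta_n=o(b_1)$.

{\rm(i)} For every convex $\ell:\R\to[0,\infty)$, we have $\liminf\E_n\ell(T_n)\ge\E\ell(Z)$, where $Z\sim N(0,1)$.

{\rm(ii)} Suppose also that $(A_4)$ holds, and that the fit is regular and consistent with $\limsup s_n\le s<\infty$. Then $(Z_n,T_n-Z_n)$ is tight, and each of its limit points $(Z,D)$ in distribution satisfies $\E D^2\le s$ and
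\begin{equation}\label{mart}
Z\sim N(0,1),\qquad \E[D\,|\,Z]=0 .
\end{equation}
\end{prop}

\begin{prop}\label{Pex}
Assume $(A_1)$--$(A_4)$. Let $(\widehat m^0_{in})$ be a regular fit with error $\delta_n^0=o(b_1)$ and sensitivity $s_n^0\to0$. Let $(Z,D)$ satisfy (\ref{mart}) and $\E D^2<\infty$. Take $A_n\ge1$ with $A_n^2=o(Nb_1)$, and any $\omega_n\to\infty$. Then there is a regular fit such that, for large $n$ and all values of the responses,
\begin{equation}\label{close}
\max_i|\widehat m_{in}-\widehat m^0_{in}|\le\omega_nA_n(b_1/N)^{1/2},
\end{equation}
and such that $\delta_n=o(b_1)$, $\tau_n=o(A_n^2)$, $s_n/A_n^2\to\E D^2$ and
$$
\Big(Z_n,\frac{T_n-Z_n}{A_n}\Big)\xrightarrow{d}(Z,D).
$$
If $\E D^2>0$, then $\Var_n(T_n)\sim1+s_n$.
\end{prop}

By Strassen (1965), an integrable law dominates $N(0,1)$ in the convex order if and only if it is the law of $Z+D$ for some pair satisfying (\ref{mart}). Take $A_n=1$. It follows that \emph{over the fits of Proposition \ref{Plow}(ii), the limit laws of $T_n$ are exactly the laws that dominate $N(0,1)$ in the convex order and have variance at most $1+s$.} In particular, Proposition \ref{Pclt} fails if $s_n\to0$ is replaced by $s_n\le s$, however small $s>0$ is.

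The size in (\ref{close}) is also sharp, up to $\omega_n$. Moving the values of a fit by at most $\gamma\le b_1$ changes $\widehat f_n(e)$ by at most $C\gamma(Nb_1^2)^{-1}\sum_i\ind(|\widehat\eps_i-e|\le2b_1)$, and $B_n$ by at most $C\gamma$. So it changes $T_n$ by $O_\Prob(\gamma(N/b_1)^{1/2})$.

As an illustration, take $d\le2$ and $b_0\asymp b_1\asymp n^{-1/5}$. By Lemma \ref{LNW} below, (\ref{NW}) qualifies as $(\widehat m^0_{in})$ on a set of designs whose probability tends to one. A leave-one-out correction of size $\omega_nn^{-3/5}$ then destroys asymptotic normality. A correction of size $n^{-1/2}$ degrades the rate from $n^{-2/5}$ to nearly $n^{-3/10}$. So the leave-one-out property and the accuracy of the fit do not by themselves give the oracle rate.

This correction is tailored to the given $m$, $f$, $e$ and $b_1$. Part (i) of the next result shows that a classical fit also attains the bound of Proposition \ref{Pvar}. Part (ii) shows that $\delta_n=o(b_1)$ cannot be weakened to $\delta_n=O(b_1)$ in Proposition \ref{Plow}(i).

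\begin{prop}\label{Pmon}
Assume $(A_1)$--$(A_4)$.

{\rm(i)} Let $K_1\ge0$. Suppose that each $\widehat m_{in}$ is nondecreasing in every response, and increases by $a$ when all responses increase by $a$. Then the fit is regular, and if it is consistent,
$$
1\le\liminf\Var_n(T_n)\le\limsup\Var_n(T_n)\le2 .
$$
The limit is $2$ in the following case. The function $m$ is constant, $e=0$ and $F(0)=1/2$. The set $\I$ is cut into blocks of even size $M$, where $M\to\infty$ and $Mb_1\to0$; one block may have any size in $[M,2M]$. The value $\widehat m_{in}$ is the median of the other responses in the block of $i$.

{\rm(ii)} For each $\theta>0$ there is a fit (not a regular one) with $|\Delta_i|=\theta b_1$ and
$$
\Var_n(T_n)\to1-\frac{1-\kappa}{\pi}<1,\qquad \kappa=\frac{\int K_1(v-\theta)K_1(v+\theta)\,dv}{\int K_1^2}.
$$
\end{prop}

We now return to (\ref{NW}). Define
$$
\Gamma(x)=\int\Big[\frac12z^\top\nabla^2m(x)z+\frac{(z^\top\nabla m(x))(z^\top\nabla g(x))}{g(x)}\Big]K_0(z)\,dz,\qquad
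\Lambda=\E\Big[\frac1{g(X_1)}\Big|X_1\in\X_0\Big]\int K_0^2,
$$
$$
\mu_1=\frac{f''(e)}2\int v^2K_1(v)\,dv,\qquad \mu_2=f'(e)\,\E[\Gamma(X_1)|X_1\in\X_0],\qquad \mu_3=\frac{f''(e)}2\sigma^2\Lambda .
$$

\begin{prop}\label{PNW}
Assume $(A_1)$, $(A_2)$, $(A_4')$, $(A_5)$, $b_1\to0$ and $nb_1\to\infty$. Set
$$
\mathcal R_n=(nb_1)^{-1/2}+b_1^2+b_0^2+(nb_0^d)^{-1}.
$$
Then, for the fit (\ref{NW}), $T_n\xrightarrow{d}N(0,1)$ and
\begin{equation}\label{exp}
\widehat f_n(e)-f(e)=\Big(\frac V{Nb_1}\Big)^{1/2}T_n+\mu_1b_1^2+\mu_2b_0^2+\frac{\mu_3}{nb_0^d}+o_\Prob(\mathcal R_n).
\end{equation}
If $\mu_1,\mu_2,\mu_3$ are nonzero and of the same sign, then
\begin{equation}\label{NWlow}
\lim_{\eta\to0}\limsup_n\Prob\big(|\widehat f_n(e)-f(e)|\le\eta\mathcal R_n\big)=0 .
\end{equation}
\end{prop}

The sign condition holds, for example, with a uniform design, nonnegative kernels, $m(x)=\|x\|^2$, standard normal errors and $e=-2$. The smallest order of $\mathcal R_n$ is $n^{-2/5}+n^{-2/(d+2)}$, reached for $b_1\asymp n^{-1/5}$ and $b_0\asymp n^{-1/(d+2)}$. So the oracle rate, with a normal limit, extends to $d=3$ and in general no further.

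This also corrects the rate $n^{-6/(2d+11)}$ stated for $d\ge3$ in Theorem 4.3 of Samb (2011). The bandwidths allowed there satisfy $nb_0^{2d}\to\infty$, so that $\mathcal R_n\gg n^{-1/d}\gg n^{-6/(2d+11)}$ for all $d\ge3$. For $d\ge6$, (\ref{NWlow}) excludes that rate for all the bandwidths of Proposition \ref{PNW}.

\section{Intermediate results}

From now on, $b=b_1\le1$, $K=K_1$ and $c=(b/(NV))^{1/2}$. The norm of $L^2(f(y)dy)$ is $\|\cdot\|$. When the covariates are fixed we write $\E$ for $\E_n$. Define
$$
\varphi(y)=\frac1bK\Big(\frac{y-e}b\Big),\qquad \varphi_a(y)=\varphi(y-a),\qquad k_a=\varphi_a-p(a).
$$
Then $T_n=c\sum_ik_{\Delta_i}(\eps_i)$ and $Z_n=\sum_iz_i$, where $z_i=ck_0(\eps_i)$ satisfies $|z_i|\le C(Nb)^{-1/2}$. We use throughout that $\eps_i$ is independent of $(\Delta_i,W_{i1},\dots,W_{in})$.

The first lemma is a version of the second order Stein formula. See Stein (1981) and Bellec and Zhang (2021), whose Section 2.4 treats non-Gaussian densities.

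\begin{lem}\label{LStein}
Let $\eta_1,\dots,\eta_r$ be independent with densities $f_1,\dots,f_r$. Let $u_1,\dots,u_r$ be bounded measurable functions on $\R^r$. Suppose that $U_i=\int_{-\infty}^{y_i}u_if_i$, the integral being in the $i$-th variable, is locally Lipschitz on $\R^r$ and vanishes at $y_i=+\infty$. Then, for $i\ne j$,
\begin{equation}\label{cov}
\E[u_iu_j]=\E\iint\partial_jU_i\,\partial_iU_j\,dy_i\,dy_j,
\end{equation}
provided that the right side converges absolutely. In particular, if $\partial_jU_i=f_i(y_i)v_{ij}$ with $\E v_{ij}^2<\infty$, then
\begin{equation}\label{stein}
\E\Big(\sum_iu_i\Big)^2=\sum_i\E u_i^2+\sum_{i\ne j}\E[v_{ij}v_{ji}],\qquad
\Big|\sum_{i\ne j}\E[v_{ij}v_{ji}]\Big|\le\sum_{i\ne j}\E v_{ij}^2 .
\end{equation}
\end{lem}

\begin{lem}\label{LK}
Under $(A_1)$ and $(A_2)$, the functions $p,p',p''$ are bounded uniformly in $b$, and
\begin{equation}\label{norms}
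\big|b\|\varphi_a\|^2-V\big|\le C(b+\min(1,|a|)),\qquad
b\|\varphi_a-\varphi_{a'}\|^2\le C\min\Big(1,\frac{(a-a')^2}{b^2}\Big).
\end{equation}
Moreover,
\begin{equation}\label{deriv}
\partial_a\int_{-\infty}^yk_af=-\varphi_a(y)f(y)+r_a(y),
\end{equation}
where $r_a$ has the following properties. Under $(A_4)$, it vanishes outside $\{f>0\}$ and $\|r_a/f\|\le C$. Under $(A_4')$, $|r_a|\le\rho$ for a positive integrable function $\rho$ that depends on neither $a$ nor $b$.
\end{lem}

\noindent Under $(A_4)$ we write $k_a^\sharp=-\varphi_a+r_a/f$, so that (\ref{deriv}) equals $fk_a^\sharp$.

\begin{lem}\label{Loff}
Assume $(A_1)$ and $(A_2)$, and let the fit be regular. Assume either $(A_4)$, or that the fit is linear and $(A_4')$ holds. Let $h_a(y)$ be bounded, with $\int h_af=0$ and $\partial_a\int_{-\infty}^yh_af=f(y)h_a^\sharp(y)$ for a bounded function $h_a^\sharp(y)$. Then $q_a=k_a-h_a$ satisfies
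$$
\E\Big(c\sum_iq_{\Delta_i}(\eps_i)\Big)^2\le c^2\sum_i\E\|q_{\Delta_i}\|^2+Cs_n\Big(1+b\sup_a\|h_a^\sharp\|^2\Big).
$$
\end{lem}

\begin{lem}\label{LNW}
Assume $(A_1)$ and $(A_5)$, and set $\lambda=nb_0^d$ and $\alpha_n=b_0^2+1/\lambda$. The fit (\ref{NW}) satisfies $\lambda s_n=\Lambda+o_\Prob(1)$, $\delta_n^2=O_\Prob(b_0^4+1/\lambda)$, and
$$
\frac1N\sum_i\Delta_i=b_0^2\,\E[\Gamma(X_1)|X_1\in\X_0]+o_\Prob(\alpha_n)+O_\Prob(n^{-1/2}),
$$
$$
\frac1N\sum_i\Delta_i^2=\frac{\sigma^2\Lambda}\lambda+o_\Prob(\alpha_n),\qquad
\frac1N\sum_i\Delta_i^4=o_\Prob(\alpha_n).
$$
\end{lem}

\noindent These four lemmas are proved in the appendix.

\section{Proofs of the main results}

\subsection*{Proof of Proposition \ref{Pvar}}

Apply (\ref{stein}) to $u_i=ck_{\Delta_i}(\eps_i)$, with $u_i=0$ for $i\notin\I$. By (\ref{deriv}) and the chain rule, $v_{ij}=cW_{ij}k^\sharp_{\Delta_i}(\eps_i)$. Lemma \ref{LK} gives
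$$
\sum_i\E u_i^2=c^2\sum_i\E\big[\|\varphi_{\Delta_i}\|^2-p(\Delta_i)^2\big]=1+O(b+\tau_n).
$$
It also gives $b\|k_a^\sharp\|^2\le V+C(b^{1/2}+\min(1,|a|))$. Therefore
\begin{equation}\label{off}
\sum_{i\ne j}\E v_{ij}^2\le c^2\sum_i\E\big[S_i\|k^\sharp_{\Delta_i}\|^2\big]\le s_n+C(\tau_n+b^{1/2}s_n),
\end{equation}
which proves the proposition.

We record a refinement for later use. By the Cauchy--Schwarz inequality, replacing $k_a^\sharp$ by $-\varphi_a$ changes $\sum_{i\ne j}\E[v_{ij}v_{ji}]$ by $O(b^{1/2}s_n)$. Hence
\begin{equation}\label{fine}
\E T_n^2=1+c^2\sum_{i,j\in\I}\E\big[W_{ij}W_{ji}\varphi(\widehat\eps_i)\varphi(\widehat\eps_j)\big]+O\big(\tau_n+b^{1/2}(1+s_n)\big).
\end{equation}
\eop

\subsection*{Proof of Proposition \ref{Pclt}}

We reveal the errors up to a precision slightly coarser than $b$. This determines the fitted values up to $o(b)$, but leaves almost all the randomness of $T_n$.

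Fix an interval $J=[e-\eta,e+\eta)$ on which $f\ge f(e)/2$. Choose $L=L_n\to\infty$ such that $L^2s_n\to0$, $Lb\to0$ and $2\eta/(Lb)$ is an integer. Cut $J$ into cells of length $Lb$. Let $\Pi$ be the orthogonal projection of $L^2(f(y)dy)$ that replaces a function by its $f$-average on each cell and leaves it unchanged outside $J$. Put
$$
h_a=\varphi_a-\Pi\varphi_a,\qquad q_a=k_a-h_a=\Pi\varphi_a-p(a).
$$
The primitive $\int_{-\infty}^yh_af$ vanishes outside $J$ and at the endpoints of the cells. In a cell $[y_0,y_1)$ it equals
$$
\int_{y_0}^y\varphi_af-\frac{F(y)-F(y_0)}{F(y_1)-F(y_0)}\int_{y_0}^{y_1}\varphi_af .
$$
Its derivative in $a$ is at most $C\int|\varphi'|\le C/b$ in absolute value. This derivative vanishes unless the cell meets the support of $\varphi_a$, which for large $n$ happens for at most two cells. If $|a|\le\eta/2$ and $n$ is large, then $\Pi\varphi_a$ is supported in these cells and bounded by $C/(Lb)$. For other $a$, we use $\|\Pi\varphi_a\|\le\|\varphi_a\|$. Thus
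\begin{equation}\label{cells}
b\|h_a^\sharp\|^2\le CL,\qquad b\|q_a\|^2\le b\|\Pi\varphi_a\|^2\le C\big(L^{-1}+\min(1,|a|)\big).
\end{equation}

Let $\mathcal C$ be the $\sigma$-field that records, for each $j\le n$, the cell of $\eps_j$ if $\eps_j\in J$, and the value of $\eps_j$ otherwise. Given $\mathcal C$, the errors in $J$ are independent, and each has a density of at least $1/(CLb)$ on its cell. For such a density, any Lipschitz function $u$ satisfies $\Var(u)\le(\int|u'|)^2\le C(Lb)^2\E u'^2$, the integral being over the cell. Set $\overline\Delta_i=\E[\Delta_i|\mathcal C]$, which does not depend on $\eps_i$. The Efron--Stein inequality gives $\E(\Delta_i-\overline\Delta_i)^2\le C(Lb)^2\E S_i$. By (\ref{norms}),
\begin{equation}\label{freeze}
c^2\sum_i\E\|h_{\Delta_i}-h_{\overline\Delta_i}\|^2\le CL^2s_n .
\end{equation}

Now write
$$
T_n=c\sum_iq_{\Delta_i}(\eps_i)+c\sum_i(h_{\Delta_i}-h_{\overline\Delta_i})(\eps_i)+c\sum_ih_{\overline\Delta_i}(\eps_i)=T_{1n}+T_{2n}+T_{3n}.
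$$
Lemma \ref{Loff} and (\ref{cells}) give $\E T_{1n}^2\le C(L^{-1}+\tau_n+Ls_n)\to0$.

For $T_{2n}$, only the errors in $J$ contribute, and we apply (\ref{stein}) to them conditionally on $\mathcal C$. This is allowed because $h_a$ has $f$-average zero on every cell. The $\overline\Delta_i$ are then constants, so that $v_{ij}=cW_{ij}h^\sharp_{\Delta_i}(\eps_i)$. Taking expectations and using (\ref{cells}) and (\ref{freeze}), we get $\E T_{2n}^2\le C(L^2+L)s_n\to0$.

Given $\mathcal C$, the summands of $T_{3n}$ are independent, centered and bounded by $C(Nb)^{-1/2}$. Their total variance is $\E[Q_n|\mathcal C]$, where $Q_n=c^2\sum_ih_{\overline\Delta_i}(\eps_i)^2$. By the Berry--Esseen inequality, applied conditionally, it suffices to prove that $Q_n\to1$ in $L^1$.

By (\ref{cells}) and (\ref{freeze}), $c^2\sum_i\E(h_{\overline\Delta_i}(\eps_i)-\varphi(\widehat\eps_i))^2\to0$. So we may replace $Q_n$ by
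$$
c^2\sum_i\varphi(\widehat\eps_i)^2=c^2\sum_i\|\varphi_{\Delta_i}\|^2+c^2\sum_i\big(\varphi_{\Delta_i}(\eps_i)^2-\|\varphi_{\Delta_i}\|^2\big).
$$
The first term tends to $1$ in $L^1$ by (\ref{norms}). The second has second moment $O(1/(Nb))$, by Lemma \ref{Loff} applied with $h=0$ and the kernel $K^2/\int K^2$. \eop

\subsection*{Proof of Proposition \ref{Plow}}

By Lindeberg's theorem and (\ref{norms}), $Z_n\xrightarrow{d}N(0,1)$ and $\E Z_n^2\to1$. Write $D_n=T_n-Z_n=\sum_id_i$, with $d_i=c(k_{\Delta_i}-k_0)(\eps_i)$. By (\ref{norms}), $\sum_i\E d_i^2\le C\delta_n^2/b^2$.

Let $\chi$ be bounded and Lipschitz. Since $d_i$ is centered given the other errors, $\E[d_i\chi(Z_n-z_i)]=0$. Hence
\begin{equation}\label{orth}
|\E[D_n\chi(Z_n)]|\le C\sum_i\E|d_iz_i|\le C\delta_n/b\to0 .
\end{equation}

Suppose that $\ell$ is convex, with $\ell'$ and $\ell''$ bounded. Then $\ell(T_n)\ge\ell(Z_n)+\ell'(Z_n)D_n$, and (i) follows from (\ref{orth}). Every convex Lipschitz function is a uniform limit of such functions, and every nonnegative convex function is an increasing limit of convex Lipschitz ones. So (i) holds in general.

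For (ii), apply (\ref{stein}) to $u_i=d_i$. The $v_{ij}$ are those of (\ref{off}), so that $\limsup\E D_n^2\le s$. This gives tightness and $\E D^2\le s$. It also makes $D_n\chi(Z_n)$ uniformly integrable. Then (\ref{orth}) yields $\E[D\chi(Z)]=0$ for all bounded Lipschitz $\chi$, that is, $\E[D|Z]=0$. \eop

\subsection*{Proof of Proposition \ref{Pex}}

The correction is a periodic function of a smoothed count of the other errors that exceed $e$. Leaving out $\eps_i$ shifts its phase by an amount that depends on the position of $\eps_i$ relative to $e$. As a result, the residuals on the two sides of $e$ move together or apart, all at once. This is a smooth relative of the parity example for leave-one-out validation in Kearns and Ron (1999), and of the modular-sum strategies for hat-guessing games (Buhler, 2002).

Let $\Theta$ be uniform on $\R/2\pi\mathbb Z$ and independent of $Z$. By the conditional quantile transform, we may take $D=\psi(Z,\Theta)$, where $\psi$ is square integrable and has mean zero in its second argument. Suppose first that $\psi(z,\cdot)$ is a trigonometric polynomial of fixed degree, without constant term, whose coefficients are smooth compactly supported functions of $z$. Then $\psi=\partial_2\Psi$ for a function $\Psi$ of the same form, and all derivatives of $\Psi$ are bounded.

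Write $A=A_n$. Choose $t=t_n\to0$ so slowly that $t\omega_n\to\infty$ and $A/(t^2\sqrt{Nb})\to0$. Define
$$
\gamma=\frac{Ac}t,\qquad\Phi(y)=\int_{-\infty}^y\varphi,\qquad \Theta_n=t\sum_i\Phi(\eps_i),\qquad
\xi_i=-\gamma\,\Psi\big(Z_n-z_i,\ \Theta_n-t\Phi(\eps_i)\big).
$$
The variable $\xi_i$ is a Lipschitz function of the $\eps_j=Y_j-m(X_j)$, $j\ne i$. So $\widehat m_{in}=\widehat m^0_{in}+\xi_i$ is a regular fit. We have $|\xi_i|\le C\gamma$, $\gamma=o(b)$ and $\gamma=o(\omega_nA(b/N)^{1/2})$. This gives (\ref{close}) and $\delta_n=o(b)$.

\medskip\noindent\emph{Step 1: $(Z_n,\Theta_n\bmod2\pi)\xrightarrow{d}(Z,\Theta)$.}
It suffices to show that $\E\exp(\mathrm i(uZ_n+l\Theta_n))\to0$ for $u\in\R$ and integers $l\ne0$. The variable $w=uz_i+lt\Phi(\eps_i)$ tends to $0$ uniformly. With $w'$ an independent copy, we get for large $n$
$$
|\E e^{\mathrm iw}|^2=\E\cos(w-w')\le1-\Var(w)/2 .
$$
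Now $\Var(\Phi(\eps_i))\to F(e)(1-F(e))>0$, $Nt^2\to\infty$ and $N\Var(z_i)\to1$. Hence $N\Var(w)\to\infty$, and $|\E e^{\mathrm iw}|^N\to0$.

\medskip\noindent\emph{Step 2: the effect of $\xi$ alone.}
Let $T_n^\xi=c\sum_ik_{\xi_i}(\eps_i)$ and $\dot k_i=-\varphi'(\eps_i)-p'(0)$. For $|a|\le b$,
$$
|k_a(\eps_i)-k_0(\eps_i)-a\dot k_i|\le Ca^2\big(1+b^{-3}\ind(|\eps_i-e|\le2b)\big).
$$
Therefore $T_n^\xi-Z_n=c\sum_i\xi_i\dot k_i+O_\Prob(c\gamma^2N/b^2)$. The remainder is $O_\Prob(A^2/(t^2\sqrt{Nb}))=o_\Prob(A)$.

The $\dot k_i$ are i.i.d.\ and centered, with $\E|\dot k_i|\le C/b$ and $\E\dot k_i^2\le C/b^3$. An integration by parts gives $\E[\Phi(\eps_i)\dot k_i]=\|\varphi\|^2+O(1)=V/b+O(1)$. Consequently,
$$
c^2\sum_i\dot k_i=O_\Prob((Nb)^{-1/2}),\qquad c^2\sum_i|\dot k_i|=O_\Prob(1),\qquad c^2\sum_i\Phi(\eps_i)\dot k_i=1+o_\Prob(1).
$$
A Taylor expansion of $\Psi$ gives, uniformly in $i$,
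$$
\frac{\xi_i}{Ac}=-\frac{\Psi(Z_n,\Theta_n)}t+\Phi(\eps_i)\psi(Z_n,\Theta_n)+O\Big(t+\frac1{t\sqrt{Nb}}\Big).
$$
Multiply by $c^2\dot k_i$ and sum. Since $t\sqrt{Nb}\to\infty$, we obtain
\begin{equation}\label{effect}
(T_n^\xi-Z_n)/A=\psi(Z_n,\Theta_n)+o_\Prob(1).
\end{equation}

\noindent\emph{Step 3: the sensitivity.}
For $j\in\I\setminus\{i\}$,
$$
\partial_j\xi_i/A=-c\,\varphi(\eps_j)\,\psi-c^2t^{-1}\varphi'(\eps_j)\,\partial_1\Psi,
$$
where $\psi$ and $\partial_1\Psi$ are evaluated at $(Z_n-z_i,\Theta_n-t\Phi(\eps_i))$. The other partial derivatives are zero. Summing over $j\in\I\setminus\{i\}$, we have $c^2\sum_j\varphi(\eps_j)^2\to1$ in $L^2$, while $c^4t^{-2}\sum_j\E\varphi'(\eps_j)^2\le C/(t^2Nb)\to0$. Hence
\begin{equation}\label{grad}
|\nabla\xi_i|/A-|\psi(Z_n,\Theta_n)|\to0\quad\text{in }L^2,\text{ uniformly in }i .
\end{equation}
Since $s_n^0\to0$ and $\psi$ is bounded and continuous, Step 1 gives $s_n/A^2\to\E D^2$. Together with $\delta_n\to0$, (\ref{grad}) also gives $\tau_n=o(A^2)$.

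\medskip\noindent\emph{Step 4: the initial fit is negligible.}
Let $\Delta_i^0$ and $W^0_{ij}$ refer to the initial fit, so that $\Delta_i=\Delta^0_i+\xi_i$. Apply (\ref{stein}) to $u_i=c(k_{\Delta_i}-k_{\xi_i})(\eps_i)$, for which
$$
v_{ij}=cW^0_{ij}k^\sharp_{\Delta_i}(\eps_i)+c\,\partial_j\xi_i\,(k^\sharp_{\Delta_i}-k^\sharp_{\xi_i})(\eps_i).
$$
Lemma \ref{LK} and (\ref{grad}) yield
$$
\E(T_n-T_n^\xi)^2\le C\frac{(\delta_n^0)^2}{b^2}+Cs_n^0+\frac CN\sum_i\E\Big[|\nabla\xi_i|^2\Big(b+\min\Big(1,\frac{(\Delta_i^0)^2}{b^2}\Big)\Big)\Big]=o(A^2).
$$
With (\ref{effect}) and Step 1, this proves the convergence in distribution.

\medskip\noindent\emph{Step 5: general $\psi$.}
A general $\psi$ is the $L^2$ limit of functions $\psi_l$ of the above form. For the fit built from $\psi_l$, let $e_{nl}$ be the sum of
$$
\frac{\sup\max_i|\xi_i|}{\omega_nA(b/N)^{1/2}},\qquad\frac{\delta_n}b,\qquad\frac{\tau_n}{A^2},\qquad\Big|\frac{s_n}{A^2}-\E D^2\Big|
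$$
and of the bounded Lipschitz distance between the laws of $(Z_n,(T_n-Z_n)/A)$ and $(Z,D)$. The supremum is over the responses. We have shown that $\lim_l\limsup_ne_{nl}=0$. Hence $e_{nl_n}\to0$ for some sequence $l_n$, which gives the required fit.

Finally, let $\E D^2>0$. Proposition \ref{Pvar} gives $\limsup\E T_n^2/(1+s_n)\le1$. Along a subsequence on which $1/A_n\to a$, we have $T_n/A_n\xrightarrow{d}aZ+D$. By Fatou's lemma,
$$
\liminf\E T_n^2/A_n^2\ge a^2+\E D^2=\lim(1+s_n)/A_n^2
$$
along that subsequence. Thus $\E T_n^2\sim1+s_n$. \eop

\subsection*{Proof of Proposition \ref{Pmon}}

(i) Monotonicity and equivariance make $\widehat m_{in}$ $1$-Lipschitz for the maximum norm, with $W_{ij}\ge0$ and $\sum_jW_{ij}=1$. Hence $S_i\le1$, and Proposition \ref{Pvar} gives the upper bound. All terms of the sum in (\ref{fine}) are nonnegative, which gives the lower bound.

The block median is consistent, since $F(0)=1/2$, $f(0)>0$ and $M\to\infty$. In a block of size $M$, let $i$ and $j$ index the two middle responses. Then $\widehat m_{in}=Y_j$ and $\widehat m_{jn}=Y_i$, so that $W_{ij}=W_{ji}=1$ and $\widehat\eps_j=-\widehat\eps_i$. Since $\varphi$ is even, the sum in (\ref{fine}), with its factor $c^2$, is at least
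$$
c^2\sum\E\big[\varphi(\widehat\eps_i)^2\,\ind(i\text{ is a middle index})\big].
$$
Here the sum is over the blocks of size $M$, which contain $N(1+o(1))$ indices.

Let $\Omega_i$ be the event that, among the other $M-1$ errors of the block, both spacings adjacent to the median exceed $b$. This event is independent of $\eps_i$. A spacing of $M-1$ uniform variables is at most $x$ with probability at most $Mx$, so that $\Prob(\Omega_i^c)\le2Mb\sup f\to0$. On $\Omega_i\cap\{|\widehat\eps_i|\le b\}$, the index $i$ is a middle one. The last display is therefore at least $c^2\sum\E[\|\varphi_{\Delta_i}\|^2\ind(\Omega_i)]$, which tends to $1$ by (\ref{norms}). Hence $\E T_n^2\to2$.

\medskip
(ii) Split $\I$ into $\I_1$ and $\I_2$, with sizes differing by at most one. For $l=1,2$, define $P_l$ and $Q_l$ by
$$
P_l\pm Q_l=c\sum_{i\in\I_l}k_{\pm\theta b}(\eps_i).
$$
With $\sgn0=1$, set $\Delta_i=\theta b\sgn Q_2$ on $\I_1$ and $\Delta_i=-\theta b\sgn Q_1$ on $\I_2$. This defines a fit, for which
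$$
T_n=P_1+P_2+\sgn Q_1\sgn Q_2\,(|Q_1|-|Q_2|).
$$
By Lindeberg's theorem, $P_1,P_2,Q_1,Q_2$ converge jointly to independent centered normal variables. The limit variance is $(1+\kappa)/4$ for $P_l$ and $(1-\kappa)/4>0$ for $Q_l$. Their second moments converge too, so that $T_n^2$ is uniformly integrable. Hence
$$
\E T_n^2\to\frac{1+\kappa}2+\Big(1-\frac2\pi\Big)\frac{1-\kappa}2=1-\frac{1-\kappa}\pi .
$$
\eop

\subsection*{Proof of Proposition \ref{PNW}}

The fit is linear. By Lemma \ref{LNW}, $s_n$ and $\tau_n\le\delta_n+s_n$ tend to $0$ in probability, and $N/n\to\Prob(X_1\in\X_0)>0$. Every subsequence has a further subsequence along which these limits hold almost surely. Applying Proposition \ref{Pclt} along it, given the covariates, proves that $T_n\xrightarrow{d}N(0,1)$.

By $(A_1)$ and $(A_2)$, $p(0)=f(e)+\mu_1b^2+o(b^2)$ and $p'(0)\to f'(e)$. Since $f''$ is bounded and continuous, for each $\eta>0$ there is $C_\eta$ such that, for small $b$ and all $a$,
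$$
\Big|p(a)-p(0)-p'(0)a-\frac{f''(e)}2a^2\Big|\le\eta a^2+C_\eta a^4 .
$$
Take $a=\Delta_i$, average over $i$, and use Lemma \ref{LNW}. As $\eta$ is arbitrary and $n^{-1/2}=o(\mathcal R_n)$, this gives (\ref{exp}).

By (\ref{exp}), every subsequence has a further subsequence along which $(\widehat f_n(e)-f(e))/\mathcal R_n$ converges to a normal law, possibly degenerate. Under the sign condition, its mean and variance cannot both be zero. So it has no atom at $0$, and (\ref{NWlow}) follows. \eop

\section*{Appendix: Proofs of the lemmas}

\subsection*{Proof of Lemma \ref{LStein}}

Fix the variables other than $y_i$ and $y_j$, and let $Q=[-R,R]^2$. Green's formula extends to Lipschitz functions by mollification, and gives
$$
\iint_Q(\partial_iU_i\,\partial_jU_j-\partial_jU_i\,\partial_iU_j)\,dy_i\,dy_j=\oint_{\partial Q}U_i\,dU_j .
$$
On the sides $y_i=\pm R$, we have $|U_i|\le\sup|u_i|\,\Prob(|\eta_i|\ge R)$, and the total variation of $U_j$ is at most $\sup|u_j|$. On the sides $y_j=\pm R$, the same holds with $i$ and $j$ exchanged, and we integrate by parts. So the boundary integral tends to $0$ as $R\to\infty$.

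Since $\partial_iU_i=u_if_i$, averaging over the other variables gives (\ref{cov}). Expanding the square and using $2|v_{ij}v_{ji}|\le v_{ij}^2+v_{ji}^2$ gives (\ref{stein}). \eop

\subsection*{Proof of Lemma \ref{LK}}

The bounds on $p,p',p''$ follow by differentiating under the integral. Next,
$$
b\|\varphi_a\|^2=\int K(v)^2f(e+a+bv)\,dv,\qquad
b\|\varphi_a-\varphi_{a'}\|^2\le C\int\Big(K(v)-K\Big(v+\frac{a-a'}b\Big)\Big)^2dv .
$$
This gives (\ref{norms}), because $f$ is bounded and Lipschitz, and $K$ and $K'$ are square integrable.

An integration by parts, with $p'(a)=\int\varphi_af'$, gives (\ref{deriv}) for
$$
r_a(y)=\int\varphi_a(t)f'(t)\big(\ind(t\le y)-F(y)\big)\,dt .
$$
Under $(A_4)$, the integrand vanishes when $y\notin\{f>0\}$. Minkowski's integral inequality then gives $\|r_a/f\|\le C\int|\varphi_a|\le C$.

Under $(A_4')$, let $y\ge0$. For $t\le y$, the last factor of the integrand is $1-F(y)$. For $t>y$, we have $|f'(t)|\le C/(1+y^2)$. The case $y<0$ is symmetric. So we can take $\rho(y)=C\,\Prob(|\eps_1|\ge|y|)+C/(1+y^2)$. \eop

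\subsection*{Proof of Lemma \ref{Loff}}

Set $G_a(y)=\partial_a\int_{-\infty}^yq_af=-(\varphi_a+h_a^\sharp)(y)f(y)+r_a(y)$. Under $(A_4)$, the result follows from (\ref{stein}) with $v_{ij}=cW_{ij}(k^\sharp_{\Delta_i}-h^\sharp_{\Delta_i})(\eps_i)$, and from Lemma \ref{LK}.

In the linear case the $W_{ij}$ are constants. Let $w$ be the probability density proportional to $f+\rho$. Then
$$
\iint|G_{\Delta_i}(y_i)G_{\Delta_j}(y_j)|\,dy_i\,dy_j\le
\frac12\iint\Big(G_{\Delta_i}(y_i)^2\frac{w(y_j)}{w(y_i)}+G_{\Delta_j}(y_j)^2\frac{w(y_i)}{w(y_j)}\Big)dy_i\,dy_j .
$$
Since $\Delta_i$ does not depend on $y_i$, nor $\Delta_j$ on $y_j$, the right side is at most
$$
\sup_a\int\frac{G_a^2}w\le C\Big(\frac1b+\sup_a\|h_a^\sharp\|^2\Big).
$$
We conclude with (\ref{cov}) and $\sum_{i,j\in\I}|W_{ij}W_{ji}|\le Ns_n$. \eop

\subsection*{Proof of Lemma \ref{LNW}}

As in Samb (2012), write $\Delta_i=\beta_i+\Sigma_i$, where $\Sigma_i=\sum_jW_{ij}\eps_j$, $\beta_i=\nu_i/\widehat g_i$, and
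$$
\widehat g_i=\frac1\lambda\sum_{j\ne i}K_0\Big(\frac{X_j-X_i}{b_0}\Big),\qquad
\nu_i=\frac1\lambda\sum_{j\ne i}(m(X_j)-m(X_i))K_0\Big(\frac{X_j-X_i}{b_0}\Big).
$$
Let $G$ be $K_0$, $K_0^2$ or the indicator of $[-1,1]^d$. Since $\lambda/\ln n\to\infty$, Bernstein's inequality given $X_i$ and a union bound show that
$$
\max_{i\in\I}\Big|\frac1\lambda\sum_{j\ne i}G\Big(\frac{X_j-X_i}{b_0}\Big)-g(X_i)\int G\Big|=o_\Prob(1).
$$
With the law of large numbers, this gives $\lambda s_n=\Lambda+o_\Prob(1)$. It also shows that, with probability tending to one, $|W_{ij}|\le C/\lambda$, and each $X_i\in\X_0$ has at most $C\lambda$ covariates within distance $b_0$ in the maximum norm.

On this event, the row and column sums of $(|W_{ij}|)$ are bounded, $|\beta_i|\le Cb_0$, and $\E_n\Sigma_i^4\le C/\lambda^2$. Moreover, given the covariates, each $\Sigma_i$ is independent of all but $C\lambda$ of the others. Therefore
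$$
\frac1N\sum_i\Sigma_i=O_\Prob(n^{-1/2}),\qquad
\frac1N\sum_i\Delta_i^4=O_\Prob(\alpha_n^2),\qquad
\Var_n\Big(\frac1N\sum_i\Sigma_i^2\Big)=O_\Prob\Big(\frac1{n\lambda}\Big).
$$
As $\lambda=o(n)$, the last bound gives $N^{-1}\sum_i\Sigma_i^2=\sigma^2s_n+o_\Prob(1/\lambda)$.

A Taylor expansion and the symmetry of $K_0$ give, uniformly for $X_i\in\X_0$,
$$
\E[\nu_i|X_i]=b_0^2g(X_i)\Gamma(X_i)+o(b_0^2),\qquad \Var(\nu_i|X_i)\le Cb_0^2/\lambda\le C\alpha_n^2 .
$$
Hence $N^{-1}\sum_i\beta_i^2=O_\Prob(\alpha_n^2)$. This proves the claim on $\delta_n^2=N^{-1}\sum_i\beta_i^2+\sigma^2s_n$ and, by the Cauchy--Schwarz inequality, the claim on $N^{-1}\sum_i\Delta_i^2$.

The same bounds give $N^{-1}\sum_i\beta_i=N^{-1}\sum_i\nu_i/g(X_i)+o_\Prob(\alpha_n)$. Up to the factor $(n-1)/n$, the sum $n^{-1}\sum_i\nu_i/g(X_i)$ is a U-statistic of order two. Its kernel has second moment $O(b_0^{2-d})$, and both conditional means of the kernel are $O(b_0)$. Its variance is thus $O(b_0^2/n+b_0^2/(n\lambda))=o(1/n)$. Its mean is $b_0^2\,\E[\Gamma(X_1)\ind(X_1\in\X_0)]+o(b_0^2)$. Dividing by $N/n$ gives the claim on $N^{-1}\sum_i\Delta_i$. \eop

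\section*{References}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems} 33.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49. arXiv:1811.04121.

Buhler, J. P. (2002). Hat tricks. \emph{Math. Intelligencer} 24(4), 44--49.

Cheng, F. (2005). Asymptotic distributions of error density and distribution function estimators in nonparametric regression. \emph{J. Statist. Plann. Inference} 128, 327--349.

Efromovich, S. (2005). Estimation of the density of regression errors. \emph{Ann. Statist.} 33, 2194--2227.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

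Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation} 11, 1427--1453.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. \emph{Math. Methods Statist.} 18(4).

Samb, R. (2011). Nonparametric kernel estimation of the error density. arXiv:1108.1945.

Samb, R. (2012). Auxiliary results for ``Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals''. arXiv:1203.5648.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
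\par\endgroup

\end{document}
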